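# Treatment Effects in Interactive Fixed Effects Models with a Box–Cox Transformed Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a researcher assumes by taking an interactive fixed effects model for untreated potential outcomes to be correct over a parametric range of transformations of the outcome. The setting is that of Callaway and Karami (2023), with a positive outcome, finitely many periods and discrete covariates. Factors and loadings may change with the transformation. The main result concerns the two-parameter Box–Cox family $((y+c)^s-1)/s$. If the model holds with $R$ factors on an open set of $(s,c)$ with $c>0$, then it holds with $R(R+1)/2$ factors after every increasing transformation with finite means. The bound is attained for every $R$. For $R\ge1$, neither the powers alone nor the functions $\log(y+c)$ alone give any bound in terms of $R$. A range of powers does identify the counterfactual distribution under a relevance condition. For Chebyshev families whose log-derivative is linear in $k$ parameters, $R$ factors on the family guarantee $R$ factors on every scale if and only if $k\ge R+1$.

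## 1 Introduction

Policy evaluations with repeated observations usually impute untreated outcomes from a model that is additive on some scale. Theory rarely says which scale. Studies of earnings therefore often report results for levels, for logs, and for $\log(y+c)$ with several values of $c$. Reading all of these estimates as causal requires the model to be correct for each transformation $g$ in some family.

Callaway and Karami (2023) identify the average treatment effect on the treated (ATT) from a few periods by combining interactive fixed effects with a covariate $W$ whose effect is constant over time. Applied to a transformed outcome, their model is

$$
g(Y_{it}(0))=\theta_t+\xi_i+\lambda_i^\top F_t+W_i^\top\alpha+U_{it},\qquad \mathbb E[U_t\mid \xi,\lambda,W,D]=0, \tag{1}
$$

where $\lambda_i,F_t\in\mathbb R^R$ and $D$ indicates the treated group. Every term on the right may change with $g$, so the factors can absorb some misspecification of the scale. This paper measures how much. *If $R$ factors suffice throughout a parametric family of transformations, how many can a transformation outside the family require?*

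The table gives the answers for $R\ge1$, a positive outcome and discrete covariates. Each entry is a worst case over all distributions and all finite numbers of periods and covariate values.

| $R$ factors suffice for | Factors that another scale can require |
|---|---|
| the powers $y^s$ | unboundedly many |
| the functions $\log(y+c)$ | unboundedly many |
| the shifted powers $(y+c)^s$ | exactly $R(R+1)/2$ |
| a Chebyshev family (Section 4.1) with $k\le R$ parameters | at least $R+1$ |
| a Chebyshev family with $k\ge R+1$ parameters | exactly $R$ |

The third row is the main result, and it needs only an arbitrarily small open set of $(s,c)$. Its implications are strongest with one factor. A one-factor model can be right for levels, logs and all powers while failing on other scales. If it is also right on an open set of powers and shifts, it is right on every scale.

Section 2 gives the identification argument and the main theorem. Section 3 shows that the bound is sharp and that both parameters are needed. Section 4 treats larger families and other designs. The longer proofs are in the Appendix.

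**Related Literature**

The closest work is Roth and Sant'Anna (2023). They show that parallel trends, which is (1) with $R=0$, holds for all monotone transformations exactly when it holds for distribution functions. Their working paper also considers restricted classes of transformations. A recent preprint (arXiv:2612.25411) studies difference in differences over the power family, and Chen and Roth (2024) discuss log-like transformations. Parallel trends is linear in $g$, so it passes from a family to its linear span. The restriction (1) with $R\ge1$ does not, which is the source of the problem studied here.

Shi, Sridhar, Misra and Blei (2022) derive factor models from mixtures, a structure that survives any transformation. Ishimaru (2026) allows nonseparable outcomes by restricting serial dependence. Example 1 below builds on the independence model of Bonhomme and Sauder (2011).

Linear spaces in which every matrix has low rank are a classical subject (Flanders 1962; Atkinson 1983; Eisenbud and Harris 1988), and the decomposition in Theorem 1 is what that literature calls a compression. Here low rank is assumed only along a surface, and a bound on its span is the conclusion. I know of no earlier result of this kind for the Box–Cox family. The proof uses nested subspaces like those of Wong (1974) for matrix pencils.

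Two of the examples borrow known devices. One turns a differential equation into a rank condition, as happens for Gaussian moments in Améndola, Faugère and Sturmfels (2016). The other uses the divided-difference matrices of Löwner (1934).

## 2 Identification

### 2.1 Notation and Parameters of Interest

Periods are $t=0,\dots,T$. Units with $D=1$ are treated from period $t^*\ge1$ onward. The untreated outcome $Y_t(0)$ is observed when $D=0$ or $t<t^*$.

**Assumption 1 (Design).** $Y_t(0)>0$, and the time invariant covariate $W$ takes finitely many values.

Call the values of $(W,D)$ with positive probability *cells*, and number them $j=0,\dots,J$, with cell $0$ untreated. Let $P_{jt}$ be the distribution of $Y_t(0)$ in cell $j$. A *scale* is a strictly increasing $g:(0,\infty)\to\mathbb R$ that is integrable under every $P_{jt}$. When the treated outcome also has a finite mean on that scale, the parameter of interest is

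$$
ATT_t(g)=\mathbb E[g(Y_t(1))-g(Y_t(0))\mid D=1].
$$

Let $\sigma$ be the $J\times T$ matrix of signed measures

$$
\sigma_{jt}=P_{jt}-P_{j0}-P_{0t}+P_{00},\qquad j,t\ge1.
$$

Each entry has total mass zero. Define

$$
M(g)=\int g\,d\sigma,\qquad r(g)=\operatorname{rank}M(g).
$$

The first lemma says that $r(g)$ is the number of factors needed on the scale $g$. Random variables in (1) are understood to be integrable.

**Lemma 1.** *Under Assumption 1, model (1) holds on a scale $g$ with $R$ factors if and only if $r(g)\le R$.*

*Proof.* Under (1), $M_{jt}(g)=(\bar\lambda_j-\bar\lambda_0)^\top(F_t-F_0)$, where $\bar\lambda_j$ is the mean loading in cell $j$.

Conversely, write $M_{jt}(g)=\ell_j^\top F_t$ with vectors in $\mathbb R^R$, and put $\ell_0=F_0=0$. The means $m_{jt}=\int g\,dP_{jt}$ satisfy $m_{jt}=(m_{0t}-m_{00})+m_{j0}+\ell_j^\top F_t$. Take $\theta_t=m_{0t}-m_{00}$, $\alpha=0$, and $(\xi_i,\lambda_i)=(m_{j0},\ell_j)$ in cell $j$. The residual has mean zero given the cell, and the cell determines $(\xi,\lambda,W,D)$. ∎

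Put the untreated cells and the pre-treatment periods first, so that

$$
M(g)=\begin{pmatrix}A(g)&B(g)\\ C(g)&E(g)\end{pmatrix}.
$$

Only $E(g)$ involves counterfactual distributions. Call $g$ *relevant* if $\operatorname{rank}A(g)=R$. This is the first-stage condition that $W$ shift pre-treatment trends among the untreated.

If $g$ is relevant and $r(g)\le R$, then $M(g)$ and $A(g)$ have equal rank. Hence $B=AX_1$, $C=X_2A$ and $E=X_2AX_1$ for some matrices $X_1,X_2$, and so

$$
E(g)=C(g)A(g)^+B(g), \tag{2}
$$

where $A^+$ is the Moore–Penrose inverse. Equation (2) identifies $ATT_t(g)$. It is the argument of Callaway and Karami, written for a discrete covariate.

### 2.2 Identification through a Range of Powers

The family of Box and Cox (1964) is

$$
g_{s,c}(y)=\frac{(y+c)^s-1}{s}\quad(s\ne0),\qquad g_{0,c}(y)=\log(y+c).
$$

Imposing the model over a range of powers identifies more than the corresponding means.

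**Proposition 1.** *Under Assumption 1, fix $c\ge0$ and an open interval $I$. Suppose that $g_{s,c}$ is a scale with $r(g_{s,c})\le R$ for all $s\in I$, and that one of these scales is relevant. Then every $P_{jt}$ is identified.*

*Proof.* By continuity, relevance holds on a subinterval of $I$. On that subinterval, (2) identifies $\int(y+c)^s\,dP_{jt}$. This is the two-sided Laplace transform of the distribution of $\log(Y_t(0)+c)$, and its values on an interval determine that distribution. ∎

The rank restriction in Proposition 1 holds in a simple model of earnings.

**Example 1.** A fraction $\pi_j$ of cell $j$ consists of *movers*, with $Y_{it}(0)=\zeta_i\eta_{it}$. The shock $\eta_{it}>0$ is independent of $\zeta_i$, mover status and the cell jointly. Its distribution may change freely over time. The other members of the cell have a time invariant outcome distribution. When the moments exist,

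$$
\int y^s\,dP_{jt}=\text{const}_j(s)+\pi_j\,\mathbb E[\zeta^s\mid j,\text{mover}]\;\mathbb E[\eta_t^s],
$$

$$
\int\log y\,dP_{jt}=\text{const}_j+\pi_j\,\mathbb E[\log\eta_t].
$$

One factor therefore suffices for every power and for logs. Both the factor and the loadings generally change with $s$. Parallel trends fails even in logs if $\pi_j$ varies across cells and $\mathbb E[\log\eta_t]$ varies over time.

### 2.3 Adding a Shift

The main assumption lets both Box–Cox parameters vary.

**Assumption 2 (Box–Cox Robustness).** For all $(s,c)$ in a nonempty open subset of $\mathbb R\times(0,\infty)$, $g_{s,c}$ is a scale on which model (1) holds with $R$ factors.

No link is assumed between the factors or loadings at different values of $(s,c)$. No relevance condition is imposed, and the distributions need not have densities or bounded support.

**Theorem 1.** *Under Assumptions 1 and 2, model (1) holds with $R(R+1)/2$ factors on every scale. More precisely, there are integers $r_1,r_2\ge0$ with $r_1+r_2\le R(R+1)/2$, real numbers $\Lambda_{ja},\Phi_{tb}$, and finite signed measures $\nu_{ta},\mu_{jb}$ such that*

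$$
\sigma_{jt}=\sum_{a=1}^{r_1}\Lambda_{ja}\,\nu_{ta}+\sum_{b=1}^{r_2}\Phi_{tb}\,\mu_{jb}\qquad\text{for all }j,t\ge1. \tag{3}
$$

The terms in the first sum have the same loadings on every scale, and those in the second have the same factors.

The proof uses the fact that differentiating in $c$ lowers $s$ by one. In a product of loadings and factors, a derivative acts on one side at a time, while a change in $s$ acts on both sides at once. The following lemma, proved in Appendix A, describes when the two operations can agree. Matrices are identified with tensors, and maps of the field act entrywise.

**Lemma 2.** *Let $\mathbb K$ be a field with an automorphism $\tau$ and a derivation $\partial$ that commute. Let $N\in\mathbb K^{J\times T}$ have rank $r$ and satisfy $\partial N=s\,\tau N$ for some nonzero $s\in\mathbb K$. Then there are subspaces $\mathcal A\subseteq\mathbb K^J$ and $\mathcal B\subseteq\mathbb K^T$, each mapped into itself by $\tau$, such that*

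$$
N\in\mathcal A\otimes\mathbb K^T+\mathbb K^J\otimes\mathcal B,\qquad \dim\mathcal A+\dim\mathcal B\le r(r+1)/2.
$$

*Proof of Theorem 1.* Since $\sigma$ has total mass zero,

$$
N(s,c):=\int(y+c)^s\,d\sigma(y)=s\,M(g_{s,c}).
$$

Take $(s_0,c_0)$ in the open set of Assumption 2, and let $\bar s=\max(s_0,0)$. By dominated convergence, $N$ is holomorphic for $\operatorname{Re}s<\bar s$ and $\operatorname{Re}c>0$. Its minors of order $R+1$ vanish on an open subset of $(-\infty,\bar s)\times(0,\infty)$ by Lemma 1, and hence on that whole domain. Differentiating under the integral gives

$$
\partial_cN(s,c)=s\,N(s-1,c).
$$

Consider real-analytic functions defined on $(-\infty,s_1)\times(0,\infty)$ for some $s_1$. Identify two of them if they agree for all sufficiently negative $s$. They form an integral domain; let $\mathbb K$ be its field of fractions. The map $(\tau f)(s,c)=f(s-1,c)$ is an automorphism of $\mathbb K$ that commutes with $\partial=\partial_c$.

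Lemma 2 now gives $\mathcal A$ and $\mathcal B$, of dimensions $r_1$ and $r_2$ with $r_1+r_2\le R(R+1)/2$. If $r_1=J$ or $r_2=T$, then (3) is immediate. Otherwise choose matrices $L$ and $K$ of full row rank over $\mathbb K$, with kernels $\mathcal A$ and $\mathcal B$. After clearing denominators, both are analytic on some $\Omega=(-\infty,s_1)\times(0,\infty)$ with $s_1<0$.

Because $\tau$ preserves $\mathcal A$ and $\mathcal B$, we have $L(\tau^iN)K^\top=0$ in $\mathbb K$ for every $i\ge0$. By analyticity, each of these identities holds on all of $\Omega$. Choose $(s_*,c_*)\in\Omega$ at which the values $L_*$ and $K_*$ have full row rank. Then

$$
\int (y+c_*)^{-i}\,(y+c_*)^{s_*}\,d(L_*\sigma K_*^\top)(y)=0,\qquad i=0,1,2,\dots
$$

These are the moments of finite signed measures in the bounded variable $1/(y+c_*)$. The Weierstrass theorem gives $L_*\sigma K_*^\top=0$.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $\ker L_*$ and $\ker K_*$. They have ranks $r_1$ and $r_2$, and $(I-\Pi_1)\sigma(I-\Pi_2)=0$. Therefore

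$$
\sigma=\Pi_1\sigma+(I-\Pi_1)\sigma\Pi_2,
$$

which has the form (3). Integrating a scale $g$ gives $r(g)\le r_1+r_2$, and Lemma 1 completes the proof. ∎

**Example 2.** Take $R=1$, three periods with treatment in the last, two untreated cells and one treated cell. Then $A,B,C,E$ are scalars. Under Assumption 2, one factor suffices on every scale, so (2) recovers $ATT(g)$ whenever $A(g)\ne0$.

Moreover, (3) has at most one term. Thus either $B(g)/A(g)$ or $C(g)/A(g)$ is the same for all relevant scales. Both ratios are observed, so Assumption 2 is refutable in this design even though the model is exactly identified on each scale.

**Remark 1.** Theorem 1 applies to any subset of cells and periods, including the observed blocks. Suppose such a block has rank above $R(R+1)/2$ on some scale. Then some minor of $N$ of order $R+1$ is a nonzero analytic function, so the $R$-factor model fails for almost every $(s,c)$ with $c>0$ for which $g_{s,c}$ is a scale.

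**Remark 2.** The bound is informative when $\min(J,T)>R(R+1)/2$. It concerns the validity of the model. Applying (2) with a larger number of factors also requires relevance for that number.

## 3 Consequences of Leaving the Box–Cox Family

This section shows how far the model can fail on other scales.

**Proposition 2.** *There are distributions satisfying Assumption 1, with support in a compact subset of $(0,\infty)$, of each of the following kinds.*

*(a) For any $R\ge1$, with $J=T=R(R+1)/2$: $r(g_{s,c})\le R$ for all $s\in\mathbb R$ and $c\ge0$, and $r(g)=R(R+1)/2$ for some smooth scale $g$.*

*(b) For any $J=T$: $r(g_{s,0})\le1$ for all $s\in\mathbb R$, and $r(g)=J$ for some smooth scale $g$.*

*(c) For any $J=T$: $r(g_{0,c})\le1$ for all $c\ge0$, and $r(g)=J$ for some smooth scale $g$.*

*Proof.* We begin with a general construction. Given smooth functions $S_{jt}$, $j,t\ge1$, with compact support in $(1,2)$, let $P_{jt}$ have density $1-\varepsilon S_{jt}'$ on $[1,2]$. Let $P_{j0}$ and $P_{0t}$ be uniform. For small $\varepsilon>0$ these are probability distributions, and for smooth $g$,

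$$
M_{jt}(g)=\varepsilon\int S_{jt}\,g'\,dy. \tag{4}
$$

Now take any $\varphi_j\in C_c^\infty(1,2)$ and any linear differential operators $\mathcal L_t$ with smooth coefficients. Choosing $S_{jt}$ to be the adjoint of $\mathcal L_t$ applied to $\varphi_j$ gives

$$
M_{jt}(g)=\varepsilon\int\varphi_j\,\mathcal L_t(g')\,dy. \tag{5}
$$

(a) Let the $\mathcal L_t$ be the $R(R+1)/2$ operators $y^a(d/dy)^l$ with $0\le a\le l\le R-1$. Applied to $g'_{s,c}=(y+c)^{s-1}$, each gives a multiple of $y^a(y+c)^{s-1-l}$. Expanding $y^a$ in powers of $y+c$ puts this function in the span of

$$
(y+c)^{s-1},\ \dots,\ (y+c)^{s-R}.
$$

Thus $r(g_{s,c})\le R$ for any choice of the $\varphi_j$.

Next take $g$ with $g'(y)=\sum_{i=1}^Re^{-iy}$. Suppose $\sum_{l<R}p_l(y)(d/dy)^lg'=0$ on an interval, for polynomials $p_l$. Distinct exponentials are linearly independent over the polynomials, so $\sum_lp_l(y)(-i)^l=0$ for $i=1,\dots,R$. The Vandermonde determinant then forces every $p_l$ to vanish.

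The functions $\mathcal L_t(g')$ are therefore linearly independent on every interval. Choose $\varphi_j=\chi\,\mathcal L_j(g')$, where $\chi\in C_c^\infty(1,2)$ is nonnegative and nonzero. Then $M(g)$ is a positive definite Gram matrix.

(b) Let $Y_t(0)=2^j3^t$ in cell $j$, which is a case of Example 1. Then $M_{jt}(g_{s,0})=(2^{js}-1)(3^{ts}-1)/s$ for $s\ne0$, and $M(\log)=0$.

The points $2^j3^t$ are distinct. Choose $b\in C_c^\infty(0,\infty)$ equal to one at $6,6^2,\dots,6^J$ and zero at the other support points. For small $\varepsilon>0$, $g=\log+\varepsilon b$ is a scale with $M(g)=\varepsilon I$.

(c) Choose nonnegative, nonzero functions $\varphi_1,\dots,\varphi_J,\psi_1,\dots,\psi_J\in C_c^\infty(1,2)$ supported on disjoint closed intervals. The expression

$$
M_{jt}(g)=\varepsilon\iint\varphi_j(x)\psi_t(y)\,\frac{g'(x)-g'(y)}{y-x}\,dx\,dy
$$

has the form (4). For $g=g_{0,c}$ the fraction equals $1/((x+c)(y+c))$, so the rank is one.

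For $g=\sum_{i=1}^Jg_{0,i}$, we get $M(g)=\varepsilon Q_1Q_2^\top$, where

$$
(Q_1)_{ji}=\int\frac{\varphi_j(x)}{x+i}\,dx,\qquad (Q_2)_{ti}=\int\frac{\psi_t(y)}{y+i}\,dy.
$$

The Cauchy determinant $\det(1/(x_j+i))$ is nonzero and has constant sign when the $x_j$ are in a fixed order. By multilinearity, $Q_1$ and $Q_2$ are nonsingular. ∎

## 4 Extensions

### 4.1 Families with More Parameters

For $R\ge2$, the two-parameter Box–Cox family does not guarantee that the same number of factors works on every scale. This section finds how many parameters are needed for that conclusion within a broad class of families.

Let $h=(h_1,\dots,h_k)^\top$ be smooth on $(0,\infty)$, and define

$$
g_s(y)=\int_1^y\exp\big(s^\top h(x)\big)\,dx,\qquad s\in\mathbb R^k.
$$

**Assumption 3 (Chebyshev Family).** $\det\big(h_l'(y_i)\big)_{i,l=1}^k\ne0$ whenever $0<y_1<\dots<y_k$.

This is the usual Chebyshev system condition (Karlin and Studden 1966). It holds for $h_l(y)=(\log y)^l$. In that case $k=1$ gives the power family, and larger $k$ lets the exponent vary with $\log y$.

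**Theorem 2.** *Suppose Assumptions 1 and 3 hold.*

*(a) Let $k\ge R+1$. If, for all $s$ in a nonempty open set, $g_s$ is a scale with $r(g_s)\le R$, then $r(g)\le R$ for every scale $g$.*

*(b) Let $1\le k\le R$. There is a design with $R+1$ untreated cells, one treated cell, $R+1$ pre-treatment periods and one post-treatment period with the following properties. Every smooth scale is relevant, and $r(g_s)=R$ for all $s\in\mathbb R^k$. For some smooth scale $g$, however, $r(g)=R+1$ and (2) fails.*

The proof is in Appendix B. Within this class, each interactive fixed effect can absorb exactly one parameter of functional form. Difference in differences absorbs none: part (a) with $R=0$ says that parallel trends for an interval of powers implies parallel trends on every scale.

### 4.2 Other Covariates and Repeated Cross Sections

Suppose (1) also contains $X_i^\top\beta_t$, where $X$ takes finitely many values and includes an intercept. Define cells by $(X,W,D)$, and let $x_j$ be the value of $X$ in cell $j$. Replace the rows of $\sigma$ by $\sum_j\omega_j(P_{jt}-P_{j0})$, where $\omega$ runs over a basis of $\{\omega:\sum_j\omega_jx_j=0\}$.

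These contrasts remove exactly the terms $x_j^\top(\beta_t-\beta_0)$, so Lemma 1 continues to hold. Beyond that lemma and integrability, the proofs of Theorem 1 and Theorem 2(a) use only that the entries of $\sigma$ are finite signed measures of total mass zero. Both results therefore carry over.

Every argument involves only the marginal distributions $P_{jt}$. The results thus apply equally to repeated cross sections from a fixed population. Staggered adoption is covered in the two upper bounds by replacing $D$ with the adoption date.

## 5 Conclusion

This paper has studied what it means for an interactive fixed effects model to be correct throughout a family of outcome transformations. With a positive outcome and discrete covariates, $R$ factors on an open part of the two-parameter Box–Cox family imply $R(R+1)/2$ factors on every scale, and no smaller bound holds in general. Varying only the power, or only the shift inside a logarithm, gives no bound.

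For the one-factor estimator of Callaway and Karami, these are very different assumptions. Validity for all powers follows from a simple multiplicative model of earnings. Validity for an open set of powers and shifts amounts to validity on all scales.

The results concern population distributions, and sampling theory is not developed here. For the families of Section 4.1 with $2\le k\le R$, the exact worst-case number of factors remains open.

## Appendix A: Proof of Lemma 2

Assume $r\ge1$, since the case $r=0$ is trivial. Because $\tau$ is an automorphism, it carries subspaces to subspaces of equal dimension. The maps it induces on quotients are semilinear and obey the usual rank–nullity rule.

**Step 1: Growth of the row and column spaces.** Let $\mathcal U_0$ and $\mathcal V_0$ be the column and row spaces of $N$. Put $\mathcal U_{-1}=\mathcal V_{-1}=0$ and, for $i\ge0$,

$$
\mathcal U_i=\sum_{l=0}^i\tau^l\mathcal U_0,\qquad \mathcal V_i=\sum_{l=0}^i\tau^l\mathcal V_0,
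$$

$$
a_i=\dim(\mathcal U_i/\mathcal U_{i-1}),\qquad b_i=\dim(\mathcal V_i/\mathcal V_{i-1}).
$$

The map $\tau$ sends $\mathcal V_i/\mathcal V_{i-1}$ onto $\mathcal V_{i+1}/\mathcal V_i$. Hence $r=b_0\ge b_1\ge\cdots$, and likewise for the $a_i$.

For any vector $u$,

$$
\partial(N^\top u)=s(\tau N)^\top u+N^\top\partial u\in\mathcal V_1.
$$

Since $\partial$ commutes with $\tau$, it follows that $\partial\mathcal V_i\subseteq\mathcal V_{i+1}$. Similarly $\partial\mathcal U_i\subseteq\mathcal U_{i+1}$.

Write $N=PQ^\top$, where $P$ and $Q$ have $r$ columns. Then

$$
s(\tau P)(\tau Q)^\top=(\partial P)Q^\top+P(\partial Q)^\top.
$$

Choose matrices $L_0$ and $K_0$ with kernels $\mathcal U_0$ and $\mathcal V_0$. Multiplying by $L_0$ on the left and $K_0^\top$ on the right gives $(L_0\,\tau P)(K_0\,\tau Q)^\top=0$. The two matrices in this product have $r$ columns each, and ranks $a_1$ and $b_1$. Thus

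$$
a_1+b_1\le r. \tag{A.1}
$$

**Step 2: A descending chain.** Let $p\ge1$ be the smallest index with $b_{p+1}=b_p$, and call this common value $f$. Then $b_1>\dots>b_p=f$. For every integer $i\le p$, including negative $i$, define

$$
G_i=\{v:\ \tau^lv\in\mathcal V_p\ \text{ for }0\le l\le p-i\}.
$$

Thus $G_p=\mathcal V_p$ and $G_{i-1}=\{v\in G_i:\tau v\in G_i\}$. Also $\tau^i\mathcal V_0\subseteq G_i$ for $0\le i\le p$. The chain has three properties.

1. *$G_{p-1}=\mathcal V_{p-1}$.* The surjection $\tau:\mathcal V_p/\mathcal V_{p-1}\to\mathcal V_{p+1}/\mathcal V_p$ is between spaces of dimension $f$, so it is injective.

2. *For $i\le p-1$, $\tau$ induces an injection $G_i/G_{i-1}\to G_{i+1}/G_i$.* This follows from the recursion for $G_{i-1}$.

3. *For $i\le p-1$, $\partial G_i\subseteq G_{i+1}$.* If $v\in G_i$ and $0\le l\le p-1-i$, then $\tau^lv\in G_{p-1}=\mathcal V_{p-1}$. Hence $\tau^l\partial v=\partial\tau^lv\in\mathcal V_p$.

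The chain stabilizes as $i\to-\infty$. Its limit $G_{-\infty}$ is preserved by both $\tau$ and $\partial$.

For $0\le i\le p$, the map $\tau^{p-i}$ sends $G_i/G_{i-1}$ onto $\mathcal V_p/\mathcal V_{p-1}$, because $\tau^i\mathcal V_0\subseteq G_i$. Each of these $p+1$ quotients therefore has dimension at least $f$. Since $b_1-f,\dots,b_p-f$ are distinct nonnegative integers,

$$
\dim G_{-\infty}\le\dim G_{-1}\le\sum_{i=0}^p(b_i-f)\le r-f+\binom{b_1-f+1}{2}. \tag{A.2}
$$

The same construction on the column side gives a value $\tilde f$ and a chain $H_i$ with the same properties, including

$$
\dim H_{-\infty}\le r-\tilde f+\binom{a_1-\tilde f+1}{2}. \tag{A.3}
$$

**Step 3: Leading terms.** We show that

$$
N\in H_{-\infty}\otimes\mathbb K^T+\mathbb K^J\otimes G_{-\infty}. \tag{A.4}
$$

Choose a basis of $H_{-\infty}$ and extend it successively through the chain to a basis $(u_\alpha)$ of $H_0$. Let $d_\alpha\in\{-\infty\}\cup\mathbb Z_{\le0}$ be the level at which $u_\alpha$ enters. Choose a basis $(v_\beta)$ of $G_0$, with levels $e_\beta$, in the same way. Since $\mathcal U_0\subseteq H_0$ and $\mathcal V_0\subseteq G_0$, we can write

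$$
N=\sum x_{\alpha\beta}\,u_\alpha\otimes v_\beta.
$$

If (A.4) fails, some nonzero coefficient has both levels finite. Among these, choose a pair of levels $(d,e)$ with $d+e$ maximal. Project onto $(\mathbb K^J/H_d)\otimes(\mathbb K^T/G_e)$. A product can survive this projection only if its left level is at least $d+1$ and its right level is at least $e+1$.

By the product rule and property 3, each term of $\partial N$ either has a level equal to $-\infty$ or has levels summing to at most $d+e+1$. So $\partial N$ projects to zero.

In $\tau N=\sum(\tau x_{\alpha\beta})\,\tau u_\alpha\otimes\tau v_\beta$, a term can survive only if $d_\alpha\ge d$ and $e_\beta\ge e$. By maximality, this means $(d_\alpha,e_\beta)=(d,e)$. By property 2, the vectors $\tau u_\alpha$ with $d_\alpha=d$ are independent modulo $H_d$, and the vectors $\tau v_\beta$ with $e_\beta=e$ are independent modulo $G_e$. At least one of the corresponding coefficients is nonzero. So $\tau N$ has a nonzero projection, contradicting $\partial N=s\,\tau N$.

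**Step 4: Counting.** There are three cases.

*Case 1: $a_1=0$ or $b_1=0$.* Then $\tau$ preserves $\mathcal U_0$ or $\mathcal V_0$. Take that space, which has dimension $r$, and the zero space on the other side.

In the remaining cases, (A.1) gives $a_1,b_1\le r-1$.

*Case 2: $f=0$ or $\tilde f=0$.* By symmetry, suppose $f=0$. Then $\mathcal V_p$ is preserved by $\tau$ and contains $\mathcal V_0$. Take $\mathcal A=0$ and $\mathcal B=\mathcal V_p$, whose dimension is at most

$$
r+\binom{b_1+1}{2}\le r+\binom r2=\binom{r+1}{2}.
$$

*Case 3: $f,\tilde f\ge1$.* Take $\mathcal A=H_{-\infty}$ and $\mathcal B=G_{-\infty}$, using (A.4). By (A.1), $(a_1-\tilde f)+(b_1-f)\le r-2$. The function $x\mapsto\binom{x+1}{2}$ is superadditive on the nonnegative integers, so (A.2) and (A.3) give

$$
\dim\mathcal A+\dim\mathcal B\le2r-2+\binom{r-1}{2}=\binom{r+1}{2}-1.\qquad∎
$$

## Appendix B: Proof of Theorem 2

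**Part (a).** Put $q=R+1\le k$ and $O=\{y:0<y_1<\dots<y_q\}$. Define $H(y)=\sum_{a=1}^qh(y_a)$.

We first show that $H$ is injective on $O$, by a standard sign-change argument. Suppose $H(y)=H(\tilde y)$ with $y\ne\tilde y$. The step function

$$
\kappa(x)=\#\{a:y_a>x\}-\#\{a:\tilde y_a>x\}
$$

is nonzero, has compact support in $(0,\infty)$, and satisfies $\int\kappa\,h_l'=0$ for every $l$. It is integer valued with total variation at most $2q$, so it changes sign at most $q-1$ times.

Subdividing if necessary, split $(0,\infty)$ into consecutive intervals $I_1,\dots,I_k$ such that, on each one, $\kappa$ does not change sign and is not almost everywhere zero. The rows of the matrix $\big(\int_{I_i}\kappa\,h_l'\big)_{i,l}$ sum to zero. Its determinant, however, is

$$
\int_{I_1\times\dots\times I_k}\det\big(h_l'(x_i)\big)\prod_i\kappa(x_i)\,dx.
$$

This is nonzero, because Assumption 3 and continuity give the inner determinant a constant sign. The contradiction proves injectivity.

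Now let $S_{jt}(y)=\sigma_{jt}((y,\infty))$. If $g$ is a smooth scale or belongs to $C_c^\infty(0,\infty)$, Fubini's theorem gives $M_{jt}(g)=\int S_{jt}\,g'$, with absolute convergence. By multilinearity, a given minor of $M(g)$ of order $q$ equals

$$
\int_O\Delta(y)\prod_{a=1}^qg'(y_a)\,dy.
$$

Here $\Delta$ is the sum of $\det\big(S_{j_at_b}(y_a)\big)_{a,b}$ over all permutations of $(y_1,\dots,y_q)$, and does not depend on $g$.

The hypothesis says that $\int_O\Delta\,e^{s^\top H}\,dy=0$ on an open set of $s$. Fix $s_0$ in that set. The image under $H$ of the finite signed measure $\Delta\,e^{s_0^\top H}dy$ has a Laplace transform that converges absolutely and vanishes near the origin. The image is therefore zero.

Since $H$ is continuous and injective, every compact subset of $O$ is the preimage of a compact set. The measure thus vanishes on all compact subsets of $O$, and $\Delta=0$ almost everywhere. Hence the minor vanishes for all $g\in C_c^\infty(0,\infty)$. These functions are dense in $L^1(\sum_{j,t}P_{jt})$, so it vanishes for every scale.

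**Part (b).** Choose $y_1<\dots<y_R$ in $(1,3/2)$ and put $u_l=h_l'$ for $l\le k$. By Assumption 3, the $R\times k$ matrix $(u_l(y_j))$ has rank $k$. Add polynomials $u_{k+1},\dots,u_R$ so that the $R\times R$ matrix $(u_t(y_j))$ is nonsingular.

For $j\le R$, choose a nonnegative, nonzero $\varphi_j\in C_c^\infty(1,3/2)$ supported near $y_j$. Make the supports small enough that $\det(u_t(x_j))$ is nonzero and has constant sign on their product. Let $\varphi_{R+1}\in C_c^\infty(3/2,2)$ also be nonnegative and nonzero.

Apply (5) with $J=T=R+1$. For $t\le R$, let $\mathcal L_t$ be multiplication by $u_t$, and let $\mathcal L_{R+1}=d/dy$. Only cell $R+1$ is treated, and only in period $R+1$.

For every smooth scale,

$$
\det A(g)=\varepsilon^R\int\det\big(u_t(x_j)\big)\prod_{j=1}^R\varphi_j(x_j)g'(x_j)\,dx\ne0,
$$

so the scale is relevant. Since $g_s''=\sum_{l\le k}s_lu_l\,g_s'$, the last column of $M(g_s)$ is a combination of the others. Hence $r(g_s)=R$ for every $s$.

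Finally, take a smooth $g$ with $g'=1$ on $(0,3/2]$ and $g''>0$ on $(3/2,\infty)$. Then $B(g)=0$, while $E(g)=\varepsilon\int\varphi_{R+1}\,g''>0$. Thus (2) fails, and $\det M(g)=E(g)\det A(g)\ne0$. ∎
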